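# Understanding the Quintile Portfolio Through One Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou and Palomar showed that the $1/N$ and quintile portfolios maximize the worst-case expected return when the mean vector ranges over an $\ell_1$-norm ball of suitable radius. Their proof solves a system of Karush–Kuhn–Tucker (KKT) conditions by water-filling, and adds an exchange argument for the nonconvex long-short problem. In this paper, we replace both steps with a direct comparison. We subtract from all estimated means that of the last asset held, or that of the first asset left out, and bound the return term by term. This solves the fully invested long-only problem, its inverse-volatility version, and the dollar-neutral problem with unit gross exposure. Optimality is proved for every positive radius, with ties allowed. Uniqueness follows under the original nondegeneracy assumptions, provided in the long-short case that there is no tie at either cutoff.**

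***Index Terms*—$1/N$ portfolio, quintile portfolio, inverse-volatility portfolio, worst-case optimization, elementary proof.**

## I. Introduction

The mean-variance portfolio of Markowitz [1] requires expected returns, which are hard to estimate. Out of sample, optimized portfolios often do no better than equal weights [2]. One explanation is that simple rules are themselves optimal for an investor who distrusts the estimates. For example, equal weights arise in the limit of high ambiguity about the return distribution [3].

Zhou and Palomar [4], [5] gave such an explanation for the quintile portfolio. For weights $\mathbf{w}\in\mathbb{R}^N$ and an estimated mean vector $\hat{\boldsymbol\mu}$, they studied the problem

$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}} & \min\limits_{\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|_1\le\epsilon}\boldsymbol\mu^T\mathbf w\\ \text{subject to} & \mathbf w\in\mathcal W.\end{array}\tag{1}$$

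Their main result has three parts [5, Lemmas 2, 6, and 9], each stated for $\epsilon$ outside a finite set. A fully invested long-only investor should hold the best $m$ assets equally, where $m$ is an explicit function of $\epsilon$. A dollar-neutral investor with unit gross exposure should take equal long and short positions at the two ends of the ranking. If the errors are scaled by volatility, the long-only weights become inversely proportional to volatility.

Problems of this type have usually been solved through optimality conditions. The long-only proofs in [5] pass to an epigraph form, introduce $2N+1$ multipliers, and solve the KKT system by water-filling. The long-short proof first shows, by exchanging and shifting weights, that some optimum is antisymmetric, and then applies the long-only result. Once the inner minimum is evaluated, the long-only problem has the form of the $\ell_\infty$-risk model solved earlier by Cai, Teo, Yang, and Zhou [6]. Meng, Yang, Yang, and Yu [7] treated that model with short sales by analyzing its optimality conditions. Markov and Markov [8, Sec. 6.1 and App. A] also derived equal weights on the best assets from KKT conditions.

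In this paper, we prove all three parts by comparing an arbitrary feasible portfolio directly with the claimed optimum. The inequality we use is classical. It is the threshold bound behind Dantzig's solution of the continuous knapsack problem [9], the Neyman–Pearson lemma [10], and the bathtub principle [11, Th. 1.14]. Our contribution is the way it is applied. The claimed optimum attains the bound at two adjacent thresholds, and we choose between them according to whether the competitor is more or less concentrated. No multiplier or water level has to be found, and the nonconvex case needs only a count of nonzero weights. The optimal portfolios themselves are those of [5]. No cited result is used in the proofs.

Section II defines the portfolios and proves the inequality. Section III solves the long-only and long-short problems, and Section IV treats inverse-volatility weights. Section V covers two further constraints from [5]. Section VI gives an example, and Section VII concludes.

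## II. Heuristic Portfolios and an Elementary Bound

Number the assets so that $\hat\mu_1\ge\cdots\ge\hat\mu_N$. Write $k'=N+1-k$ for the $k$-th asset from the bottom, and $(x)^+=\max(x,0)$, taken entrywise for vectors. Sums without limits run over all assets.

Let $\mathbf a_m$ and $\mathbf b_m$ be the indicator vectors of the first $m$ and the last $m$ assets. Let $q$ be the integer representing 20% of the assets. Whenever $q$ appears, we assume $1\le q<\lfloor N/2\rfloor$. The $1/N$, long-only quintile, and long-short quintile portfolios are, respectively,

$$\frac{\mathbf a_N}{N},\qquad \frac{\mathbf a_q}{q},\qquad \frac{\mathbf a_q-\mathbf b_q}{2q}.$$

The solutions are described by the quantities

$$\begin{aligned}F(k)&=\sum_{i\le k}(\hat\mu_i-\hat\mu_k)=\sum_i(\hat\mu_i-\hat\mu_k)^+,\\ G(k)&=\sum_{i\ge k'}(\hat\mu_{k'}-\hat\mu_i)=\sum_i(\hat\mu_{k'}-\hat\mu_i)^+.\end{aligned}\tag{2}$$

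Both vanish at $k=1$ and are nondecreasing in $k$.

*Lemma 1:* If $\mathbf 0\le\mathbf x\le t\mathbf 1$ and $1\le k\le N$, then

$$\sum_i(\hat\mu_i-\hat\mu_k)x_i\le tF(k).\tag{3}$$

Equality holds if $\mathbf x=t\mathbf a_m$ and $k\in\{m,m+1\}$. Equality requires $x_i=0$ whenever $\hat\mu_i<\hat\mu_k$.

*Proof:* Sum the inequalities $(\hat\mu_i-\hat\mu_k)x_i\le t(\hat\mu_i-\hat\mu_k)^+$. All of them are tight if $x_i=t$ for $i<k$ and $x_i=0$ for $i>k$, whatever $x_k$ is. The $i$-th is strict if $\hat\mu_i<\hat\mu_k$ and $x_i>0$. ■

Applied to $-\hat{\boldsymbol\mu}$ with the assets in reverse order, the lemma gives

$$\sum_i(\hat\mu_{k'}-\hat\mu_i)y_i\le tG(k)\qquad\text{for }\mathbf 0\le\mathbf y\le t\mathbf 1.\tag{4}$$

Here equality holds if $\mathbf y=t\mathbf b_m$ and $k\in\{m,m+1\}$, and it requires $y_i=0$ whenever $\hat\mu_i>\hat\mu_{k'}$.

## III. Deriving the $1/N$ and Quintile Portfolios by Direct Comparison

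### A. Uncertainty Set and Worst-Case Return

Fix $\epsilon>0$ and define

$$\mathcal S=\{\hat{\boldsymbol\mu}+\mathbf e:\|\mathbf e\|_1\le\epsilon\},\qquad R(\mathbf w)=\min_{\boldsymbol\mu\in\mathcal S}\boldsymbol\mu^T\mathbf w.$$

The assumptions in [5] also exclude $\epsilon=0$. As there, we begin with the standard duality between the $\ell_1$ and $\ell_\infty$ norms.

*Lemma 2:* $R(\mathbf w)=\hat{\boldsymbol\mu}^T\mathbf w-\epsilon\|\mathbf w\|_\infty$.

*Proof:* We have $\mathbf e^T\mathbf w\ge-\|\mathbf e\|_1\|\mathbf w\|_\infty\ge-\epsilon\|\mathbf w\|_\infty$. For equality, choose $j$ maximizing $|w_j|$, set $e_j=-\epsilon\operatorname{sign}(w_j)$, and set the other entries to zero. ■

### B. Why Are the $1/N$ and Long-Only Quintile Portfolios Optimal?

The following condition from [5] is needed only for uniqueness.

*Assumption 1:* $\epsilon\ne F(k)$ for $k=1,\dots,N$.

The long-only problem is

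$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}} & R(\mathbf w)\\ \text{subject to} & \mathbf w\ge\mathbf 0,\ \mathbf 1^T\mathbf w=1.\end{array}\tag{5}$$

*Theorem 3:* Let $\epsilon>0$, and let $m$ be the largest $k\in\{1,\dots,N\}$ with $F(k)<\epsilon$. Then $\mathbf w^\star=\mathbf a_m/m$ solves (5). Under Assumption 1, it is the only solution.

*Proof:* Let $\mathbf w$ be feasible, and put $t=\|\mathbf w\|_\infty$ and $t^\star=1/m$.

- If $t\ge t^\star$, take $k=m$, so that $F(k)<\epsilon$.
- If $t<t^\star$, then $\mathbf w$ has more than $m$ nonzero entries, so $m<N$. Take $k=m+1$, so that $F(k)\ge\epsilon$.

In both cases,

$$\begin{aligned}R(\mathbf w)-\hat\mu_k&=\sum_i(\hat\mu_i-\hat\mu_k)w_i-\epsilon t\\ &\le t\,(F(k)-\epsilon)\le t^\star(F(k)-\epsilon)=R(\mathbf w^\star)-\hat\mu_k.\end{aligned}\tag{6}$$

The first inequality is (3), the second follows from the choice of $k$, and the last step is the equality case of (3). Hence $\mathbf w^\star$ is optimal.

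If $\mathbf w$ is also optimal, both inequalities are tight. Under Assumption 1, the second gives $t=t^\star$, so $k=m$. For $i>m$ we have $F(i)\ge\epsilon>F(m)$, hence $\hat\mu_i<\hat\mu_m$ by (2), and the first gives $w_i=0$. Thus $\mathbf w\le\mathbf w^\star$. Both vectors sum to one, so they are equal. ■

Since $F$ is nondecreasing, the two heuristic portfolios follow at once.

*Corollary 4:* The unique solution of (5) is the $1/N$ portfolio if $\epsilon>F(N)$, and the long-only quintile portfolio if $F(q)<\epsilon<F(q+1)$.

### C. Why Is the Long-Short Quintile Portfolio Optimal?

Let $N\ge2$ and $f=F+G$. The next condition, also from [5], is again needed only for uniqueness.

*Assumption 2:* $\epsilon\ne f(k)$ for $k=1,\dots,\lfloor N/2\rfloor$.

The dollar-neutral problem is

$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}} & R(\mathbf w)\\ \text{subject to} & \mathbf 1^T\mathbf w=0,\ \|\mathbf w\|_1=1.\end{array}\tag{7}$$

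Its feasible set is not convex, but the comparison above did not use convexity.

*Theorem 5:* Let $\epsilon>0$, and let $m$ be the largest $k\in\{1,\dots,\lfloor N/2\rfloor\}$ with $f(k)<\epsilon$. Then $\mathbf w^\star=(\mathbf a_m-\mathbf b_m)/(2m)$ solves (7). It is the only solution if Assumption 2 holds, $\hat\mu_m>\hat\mu_{m+1}$, and $\hat\mu_{N-m}>\hat\mu_{N-m+1}$.

*Proof:* Let $\mathbf w$ be feasible, and put $t=\|\mathbf w\|_\infty$ and $t^\star=1/(2m)$. The legs $\mathbf x=(\mathbf w)^+$ and $\mathbf y=(-\mathbf w)^+$ have disjoint supports and entries in $[0,t]$, and each sums to $1/2$.

- If $t\ge t^\star$, take $k=m$, so that $f(k)<\epsilon$.
- If $t<t^\star$, then each leg has more than $m$ nonzero entries, so $m+1\le\lfloor N/2\rfloor$. Take $k=m+1$, so that $f(k)\ge\epsilon$.

Put $c=(\hat\mu_k-\hat\mu_{k'})/2$. By (3), (4), and their equality cases,

$$\begin{aligned}R(\mathbf w)-c&=\sum_i(\hat\mu_i-\hat\mu_k)x_i+\sum_i(\hat\mu_{k'}-\hat\mu_i)y_i-\epsilon t\\ &\le t\,(f(k)-\epsilon)\le t^\star(f(k)-\epsilon)=R(\mathbf w^\star)-c.\end{aligned}\tag{8}$$

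Hence $\mathbf w^\star$ is optimal.

Under the additional hypotheses, equality in (8) forces $t=t^\star$ and $k=m$. It then forces $x_i=0$ for $i>m$ and $y_i=0$ for $i\le N-m$. Thus $\mathbf x\le t^\star\mathbf a_m$ and $\mathbf y\le t^\star\mathbf b_m$. All four vectors sum to $1/2$, so $\mathbf w=\mathbf w^\star$. ■

The conditions on ties cannot be dropped from the uniqueness claim, since swapping two tied assets across a cutoff gives another solution.

*Corollary 6:* If $f(q)<\epsilon<f(q+1)$, the long-short quintile portfolio solves (7).

*Remark 7:* The KKT proof for (5) can also be shortened by weak duality. One solves the water-filling equation $\sum_i(\hat\mu_i-\eta)^+=\epsilon$ of [5], locates $\eta$ in the ranking, and tests every portfolio against the single scenario $\mu_i=\min(\hat\mu_i,\eta)$. The comparison (6) avoids constructing and locating $\eta$.

Moreover, no single scenario can prove Theorem 5 for all radii. The feasible set of (7) is symmetric under $\mathbf w\mapsto-\mathbf w$, so the best return in any fixed scenario is nonnegative. Yet the optimal value of (7) is negative for large $\epsilon$. The convex relaxation $\|\mathbf w\|_1\le1$ fails in the same range, because it admits $\mathbf w=\mathbf 0$. The comparison (8) covers these radii without a separate argument.

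## IV. From Equal Bounds to Inverse-Volatility Bounds

Let $\hat{\boldsymbol\sigma}>\mathbf 0$ be the estimated volatilities, and let $\odot$ and $\oslash$ denote entrywise product and division. The only change in the argument is that the bound $w_i\le t$ becomes $w_i\le t/\hat\sigma_i$.

### A. Long-Only Inverse-Volatility Portfolio

Define $\mathcal A_1=\{\hat{\boldsymbol\mu}+\mathbf e:\|\mathbf e\oslash\hat{\boldsymbol\sigma}\|_1\le\epsilon\}$ and

$$F_\sigma(k)=\sum_{i\le k}\frac{\hat\mu_i-\hat\mu_k}{\hat\sigma_i}=\sum_i\frac{(\hat\mu_i-\hat\mu_k)^+}{\hat\sigma_i}.$$

*Assumption 3:* $\epsilon\ne F_\sigma(k)$ for $k=1,\dots,N$.

The problem is

$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}} & R_\sigma(\mathbf w)=\min\limits_{\boldsymbol\mu\in\mathcal A_1}\boldsymbol\mu^T\mathbf w\\ \text{subject to} & \mathbf w\ge\mathbf 0,\ \mathbf 1^T\mathbf w=1.\end{array}\tag{9}$$

*Theorem 8:* Let $\epsilon>0$, let $m$ be the largest $k\in\{1,\dots,N\}$ with $F_\sigma(k)<\epsilon$, and put $t^\star=\big(\sum_{i\le m}1/\hat\sigma_i\big)^{-1}$. Then $\mathbf w^\star=t^\star\mathbf a_m\oslash\hat{\boldsymbol\sigma}$ solves (9). Under Assumption 3, it is the only solution.

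*Proof:* Let $\mathbf w$ be feasible and $t=\|\hat{\boldsymbol\sigma}\odot\mathbf w\|_\infty$. Since $\mathbf e^T\mathbf w=(\mathbf e\oslash\hat{\boldsymbol\sigma})^T(\hat{\boldsymbol\sigma}\odot\mathbf w)$, Lemma 2 gives $R_\sigma(\mathbf w)=\hat{\boldsymbol\mu}^T\mathbf w-\epsilon t$.

If $t\ge t^\star$, take $k=m$. Otherwise $\sum_{i\le m}w_i\le t/t^\star<1$, so $m<N$, and we take $k=m+1$. Sum the bounds $(\hat\mu_i-\hat\mu_k)w_i\le t(\hat\mu_i-\hat\mu_k)^+/\hat\sigma_i$, which are all tight for $(\mathbf w^\star,t^\star)$. This gives

$$R_\sigma(\mathbf w)-\hat\mu_k\le t\,(F_\sigma(k)-\epsilon)\le t^\star(F_\sigma(k)-\epsilon)=R_\sigma(\mathbf w^\star)-\hat\mu_k.$$

Under Assumption 3, equality forces $t=t^\star$ and $k=m$. For $i>m$, the inequality $F_\sigma(i)>F_\sigma(m)$ gives $\hat\mu_i<\hat\mu_m$, so equality also forces $w_i=0$. Then $\mathbf w\le\mathbf w^\star$, and equal sums give $\mathbf w=\mathbf w^\star$. ■

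*Corollary 9:* The unique solution of (9) has weights proportional to $1/\hat\sigma_i$ on all assets if $\epsilon>F_\sigma(N)$. It has such weights on the first $q$ assets, and zero elsewhere, if $F_\sigma(q)<\epsilon<F_\sigma(q+1)$.

This completes the proof of the main result of [5]. The next statements recover its extensions.

### B. Long-Short Inverse-Volatility Portfolio

Following [5], give upward and downward errors separate budgets $\epsilon_+,\epsilon_->0$:

$$\mathcal A_2=\Big\{\hat{\boldsymbol\mu}+\mathbf e:\ \sum_i\frac{(e_i)^+}{\hat\sigma_i}\le\epsilon_+,\ \sum_i\frac{(-e_i)^+}{\hat\sigma_i}\le\epsilon_-\Big\}.$$

Let $\mathbf u$ be the portfolio of Theorem 8 for $(\hat{\boldsymbol\mu},\epsilon_-)$. Let $\mathbf v$ be the one for $(-\hat{\boldsymbol\mu},\epsilon_+)$, with the assets ranked in reverse order.

*Corollary 10:* If $\mathbf u$ and $\mathbf v$ have disjoint supports, then $(\mathbf u-\mathbf v)/2$ maximizes $\min_{\boldsymbol\mu\in\mathcal A_2}\boldsymbol\mu^T\mathbf w$ under the constraints of (7).

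*Proof:* See Appendix A. ■

When both supports have size $q$, this is [5, Corollary 13], with two misprints corrected. Problem (25) there should be a maximization, and its solution needs the factor $1/2$ to satisfy $\|\mathbf w\|_1=1$.

## V. Variations of the Constraints

### A. Prescribed Market Exposure

Replace the budget constraint in (5) by $\boldsymbol\beta^T\mathbf w=\beta_0$, where $\boldsymbol\beta>\mathbf 0$ and $\beta_0>0$. Then $\mathbf z=\boldsymbol\beta\odot\mathbf w/\beta_0$ ranges over the feasible set of (9), and

$$R(\mathbf w)=\beta_0\big[(\hat{\boldsymbol\mu}\oslash\boldsymbol\beta)^T\mathbf z-\epsilon\|\mathbf z\oslash\boldsymbol\beta\|_\infty\big].$$

Rank the assets by $\hat\mu_i/\beta_i$ and apply Theorem 8 with $\hat\sigma_i=1/\beta_i$. An optimal portfolio puts the weight $\beta_0/\sum_{j\le m}\beta_j$ on each of the first $m$ assets, where $m$ is the largest $k$ with $\sum_{i\le k}(\hat\mu_i-\beta_i\hat\mu_k/\beta_k)<\epsilon$.

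### B. Sector Neutrality

Partition the assets into sectors, at least one of which has two or more assets. Add to (7) the requirement that the weights in each sector sum to zero. In a sector of size $n$, pair the $i$-th best asset with the $i$-th worst for $i\le\lfloor n/2\rfloor$. The *spread* of a pair is the better estimated mean minus the worse. Holding a pair at size $s$ means putting weight $s$ on its better asset and $-s$ on its worse asset.

*Lemma 11:* Let $D_1\ge D_2\ge\cdots$ be the spreads from all sectors. For $\epsilon>0$, let $m$ be the largest $k$ with $\sum_{i\le k}(D_i-D_k)<\epsilon$. Holding the first $m$ pairs at size $1/(2m)$ solves the sector-neutral problem.

*Proof:* See Appendix B. ■

## VI. Numerical Illustration

Take $\hat{\boldsymbol\mu}=[9,7,4,2,1]^T$, for which $F(1),\dots,F(5)$ equal $0,2,8,14,18$.

In the long-only problem with $\epsilon=5$, we have $m=2$. For a portfolio with largest weight $t$, inequality (3) with $k=2$ and $k=3$ gives

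$$R(\mathbf w)\le7-3t\qquad\text{and}\qquad R(\mathbf w)\le4+3t.$$

The two lines meet at $t=1/2$ and height $11/2$, which is the worst-case return of $[\frac12,\frac12,0,0,0]^T$. The proof thus rests on a familiar fact: the lower envelope of a rising and a falling line peaks where they cross.

In the long-short problem with $\epsilon=20$, we have $f(2)=3$ and $m=2$. One leg holds at most two assets, so $t\ge1/4$, and (8) gives

$$R(\mathbf w)\le\tfrac52-17t\le-\tfrac74.$$

The portfolio $[\frac14,\frac14,0,-\frac14,-\frac14]^T$ attains this bound. The value is negative, so this is one of the cases described in Remark 7.

## VII. Conclusion

We have rederived the robust interpretation of the $1/N$, quintile, and inverse-volatility portfolios under $\ell_1$-type uncertainty from one term-by-term inequality. A competitor at least as concentrated as the claimed optimum is measured against the last asset held. A less concentrated one is measured against the first asset left out. This choice replaces the epigraph form, the KKT system, the water-filling equation, and the exchange argument of the original proof.

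## Appendix

### A. Proof of Corollary 10

Let $\mathbf w=\mathbf x-\mathbf y$ be feasible, with legs as in Theorem 5. Every admissible error satisfies

$$\mathbf e^T\mathbf w\ge-\sum_i(-e_i)^+x_i-\sum_i(e_i)^+y_i\ge-\epsilon_-\|\hat{\boldsymbol\sigma}\odot\mathbf x\|_\infty-\epsilon_+\|\hat{\boldsymbol\sigma}\odot\mathbf y\|_\infty.$$

Choose $i$ maximizing $\hat\sigma_ix_i$ and $j$ maximizing $\hat\sigma_jy_j$. These indices differ, since the legs are nonzero and have disjoint supports. Equality is attained by $e_i=-\epsilon_-\hat\sigma_i$, $e_j=\epsilon_+\hat\sigma_j$, and zeros elsewhere. The worst-case return is therefore

$$\big[\hat{\boldsymbol\mu}^T\mathbf x-\epsilon_-\|\hat{\boldsymbol\sigma}\odot\mathbf x\|_\infty\big]+\big[-\hat{\boldsymbol\mu}^T\mathbf y-\epsilon_+\|\hat{\boldsymbol\sigma}\odot\mathbf y\|_\infty\big].$$

By Theorem 8 applied to $2\mathbf x$ and $2\mathbf y$, the two brackets are at most their values at $\mathbf u/2$ and $\mathbf v/2$. When the supports of $\mathbf u$ and $\mathbf v$ are disjoint, these are the legs of the feasible portfolio $(\mathbf u-\mathbf v)/2$. ■

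### B. Proof of Lemma 11

Let $\mathbf w$ be feasible and $t=\|\mathbf w\|_\infty$. Consider a sector of size $n$, with spreads $d_1\ge d_2\ge\cdots$, in which each leg sums to $b>0$. Each leg has at least $k=\lceil b/t\rceil$ nonzero entries, so $k\le\lfloor n/2\rfloor$. Adding (3) and (4) within the sector bounds its estimated return by

$$b\,d_k+t\sum_{i<k}(d_i-d_k)=t\sum_{i<k}d_i+\big(b-(k-1)t\big)d_k.$$

This is the return from holding its first $k-1$ pairs at size $t$ and its $k$-th pair at size $b-(k-1)t\in(0,t]$. Making this replacement in every such sector preserves feasibility and does not increase $\|\mathbf w\|_\infty$, so it does not decrease $R$.

It therefore suffices to hold the pairs at sizes $z_j/2$, with $\mathbf z\ge\mathbf 0$ and $\mathbf 1^T\mathbf z=1$. For these portfolios $2R(\mathbf w)=\sum_jD_jz_j-\epsilon\|\mathbf z\|_\infty$, where $j$ runs over the pairs, and Theorem 3 applies. ■
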